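# RDPPA: Solving Separable Bilinear Saddle Point Problems with Logarithmically Many Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ and $h$ be sums of univariate convex functions. The problem $\min_x\max_y\, g(x)+\langle x,Ay\rangle-h(y)$ in $n$ variables then includes linear programming. Interior point methods solve it with $O(\sqrt n\log(1/\varepsilon))$ linear systems, each with a new matrix. Splitting methods such as the DPPA of Xie, Han and Zhang use a single matrix, but their iteration counts are polynomial in a condition number or in $1/\varepsilon$. We give a deterministic rescaled variant of DPPA which factorizes only $O(\log(1/\varepsilon))$ matrices, independently of the dimension, and still performs only $O(\sqrt n\log(1/\varepsilon))$ solves. The remaining work is $\tilde O(n)$ per solve, and $g,h$ enter only through univariate proximal operators. No smoothness, strong convexity, barrier function or bound on $A$ is needed.

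## 1 Introduction

Our subject is the saddle point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y)\triangleq g(x)+\langle x,Ay\rangle-h(y)\tag{1}$$
with $n$ variables in total. We assume that it is *separable*: $\mathcal X,\mathcal Y$ are products of intervals, and $g,h$ are sums of univariate closed convex functions. Linear programs, support vector machines, the Lasso, logistic and $\ell_p$ regression, and convex-cost network flows all take this form.

Two classical families of methods reduce (1) to linear systems
$$(M+D)u=r,\qquad M=\begin{bmatrix}0&A\\-A^\top&0\end{bmatrix},\qquad D\text{ positive diagonal}.\tag{2}$$
Each new $D$ calls for a factorization. A further right-hand side for the same $D$ costs only a back-substitution, which is usually far cheaper.

*Splitting methods* keep $D$ fixed. The Double Proximal Point Algorithm (DPPA) of Xie, Han and Zhang [1] needs $\tilde O(\sqrt\kappa\log(1/\varepsilon))$ solves when $g,h$ have condition number $\kappa$, with no polynomial dependence on $\|A\|_2$. This bound is void for linear programs, where $\kappa=\infty$. *Interior point methods* [4, 5, 6] need $O(\sqrt n\log(1/\varepsilon))$ solves regardless of $\kappa$, but they change $D$ at every step. It is natural to ask whether the $\sqrt n$ rate requires so many different matrices.

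We show that it does not. From a centered starting point, the Rescaled Double Proximal Point Algorithm (RDPPA, Algorithm 4) reduces the duality gap bound by a factor $\varepsilon$ with
$$O\Big(\log\frac1\varepsilon\Big)\text{ factorizations},\qquad O\Big(\sqrt n\log\frac1\varepsilon\Big)\text{ solves},\qquad O\Big(n^{3/2}\log^2n\,\log\frac1\varepsilon\Big)\text{ other operations}.$$
Centered starting points are explicit for bounded domains, for smooth strongly convex problems, and for linear programs. The number of solves is thus that of the classical interior point methods, while the number of matrices drops by a factor $\sqrt n$ (see Table 1). To our knowledge this is new even for linear programming.

The result holds for every monotone matrix $M$, so it also covers convex quadratic programs and monotone linear complementarity problems. It has the following consequence for sparse problems. If Gaussian elimination on (2) takes $\mathcal F$ operations, then the whole optimization problem takes $O((\mathcal F+n^2)\log(1/\varepsilon))$ operations, for every sparsity pattern.

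Section 2 fixes the model and the notion of a centered point, and Section 3 discusses earlier work. Section 4 introduces two subroutines. Section 5 assembles them and derives the consequences, and Section 6 lists what remains open. The longer proofs are in the Appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ with $n\ge2$, $\mathbf 1$ for the all-ones vector, and $\circ$ for the entrywise product. Put $z=(x,y)$ and
$$\varphi(z)=g(x)+h(y)=\sum_{i=1}^n\varphi_i(z_i),$$
with value $+\infty$ outside $\mathcal X\times\mathcal Y$. Each $\varphi_i$ is proper, closed and convex. Let $\chi_i(t)=\varphi_i^*(-t)$, where $\varphi_i^*$ is the convex conjugate, and let $\chi(s)=\sum_i\chi_i(s_i)$. The Fenchel–Young inequality reads
$$\varphi_i(z_i)+\chi_i(s_i)+z_is_i\ge0,\quad\text{with equality if and only if }-s_i\in\partial\varphi_i(z_i).\tag{3}$$

From now on $M\in\mathbb R^{n\times n}$ is any *monotone* matrix, meaning $\langle z,Mz\rangle\ge0$ for all $z$. In particular $z\mapsto\langle z,Mz\rangle$ is convex. We measure accuracy by
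$$\operatorname{Gap}(z)=\varphi(z)+\chi(Mz)+\langle z,Mz\rangle\ge0,$$
which vanishes exactly when $0\in\partial\varphi(z)+Mz$. For the matrix in (2), it is the duality gap $\sup_{y'}f(x,y')-\inf_{x'}f(x',y)$.

A *solve* is one evaluation of $(M+D)^{-1}r$. The number of *factorizations* is the number of distinct matrices $D$ used. An *operation* is an exact real arithmetic operation, a comparison, an evaluation of $\exp$ or $\log$, or a univariate proximal call
$$\operatorname{prox}_{t\varphi_i}(v)=\arg\min_u\ t\varphi_i(u)+\tfrac12(u-v)^2,\qquad t>0.$$

Our substitute for centrality asks that the gap be small on a whole box around the current point. For $\alpha,\beta\in\mathbb R^n_{\ge0}$ define
$$H(z,s,\alpha,\beta)=\tfrac12\big[\varphi(z+\alpha)+\varphi(z-\alpha)+\chi(s+\beta)+\chi(s-\beta)\big],$$
and let $H_i$ be its $i$-th summand. The function $H$ is jointly convex. It is nondecreasing in each $\alpha_i$ and $\beta_i$, because the defining formula is convex and even in each of them. Hence
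$$\mathcal G(z,\alpha,\beta)\triangleq H(z,Mz,\alpha,\beta)+\langle z,Mz\rangle\ \ge\ \operatorname{Gap}(z)\ \ge\ 0.\tag{4}$$

**Definition 1.** For $\lambda>0$, a triple $(z,\alpha,\beta)$ with $\alpha,\beta\in\mathbb R^n_{>0}$ is a *$\lambda$-frame* if
$$\alpha_i\beta_i\ge\lambda\ \text{ for all }i,\qquad \mathcal G(z,\alpha,\beta)\le2n\lambda.$$

By (4), a $\lambda$-frame has $\operatorname{Gap}(z)\le2n\lambda$. For linear programs, frames describe a wide neighborhood of the central path (Corollary 10).

**Definition 2.** The problem $(\varphi,M)$ is *normalized* if $(0,\mathbf 1,\mathbf 1)$ is a $1$-frame.

Normalization is used only through the next lemma.

**Lemma 1.** *A normalized problem has the following properties.*

*(i) $\varphi(e)+\chi(e')\le5n$ for all $e,e'\in[-1,1]^n$.*

*(ii) For all $I\subseteq[n]$ and $z,s\in\mathbb R^n$,*
$$\sum_{i\in I}\big(\varphi_i(z_i)+\chi_i(s_i)\big)\ge\sum_{i\in I}\big(|z_i|+|s_i|\big)-5n.$$

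## 3 Related Work

The gap in gradient complexity left by [1] was closed for bilinear coupling in [7, 8, 9], and nonlinear coupling was settled in [10]. Those bounds are necessarily polynomial in the condition numbers. We pursue the other idea in [1], which is to apply the resolvent of the coupling exactly. DPPA is a Peaceman–Rachford iteration [2], and a nonlinear form of the Hermitian and skew-Hermitian splitting [3].

The $\sqrt n$ iteration bound is due to Renegar [4]. It was extended to monotone complementarity problems in [5], and to general convex problems with self-concordant barriers in [6]. For tall linear programs, $n$ can be replaced by the rank, up to logarithmic factors [11].

Much work has gone into making the changes of matrix cheaper. Partial updating [12, 13] uses $O(n)$ rank-one updates per halving of the gap. Inverse maintenance performs such updates in batches [14, 15, 16], and a recent preprint [17] announces matrix multiplication time for dense linear programs. Dynamic factorizations exploit small treewidth or small separators [18, 19, 20]. These speedups work inside a particular representation of the inverse, whereas our main theorem treats the linear solver as a black box.

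Factorizations are reused heuristically in [21], and Hessians are reused at the price of more steps in [22]. Splitting and interior point methods are combined or compared in [23, 24]. Projection and rescaling methods [25] alternate a first-order procedure with a change of metric, but their bounds allow $n$ rescalings per bit of accuracy.

**Table 1.** Work per halving of the error.

| References | Problems | Factorizations | Solves |
|---|---|---|---|
| DPPA [1] | smooth, strongly convex | one in total | $O(\sqrt\kappa)$ |
| Path following [4, 5] | linear programs, monotone complementarity | $O(\sqrt n)$ | $O(\sqrt n)$ |
| Partial updating [12, 13], one solve per rank-one update | linear programs | $O(1)$ | $O(n)$ |
| This paper (Theorem 8) | separable convex $\varphi$, monotone $M$ | $1$ | $O(\sqrt n)$ |

Several of our ingredients have precedents.

- Averaging a telescoping energy inequality is the standard ergodic analysis of splitting methods [26].
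- Treating a few large coordinates separately resembles width reduction [27]. Charging an obstructed step to learning part of the matrix resembles [28].
- The function $\sinh$ is the link function of the hyperbolic entropy [29], and lazy coordinate updates go back to [12].
- For complementarity constraints, our chord step reduces to the Chen–Harker–Kanzow–Smale smoothing [30].

## 4 Algorithm Components

In this section the problem is normalized. Let $C=2(I+M)^{-1}-I$, so that a product with $C$ costs one solve. If $b=Ca$ and $u=a+b$, then
$$Mu=a-b,\qquad\langle u,Mu\rangle=\|a\|_2^2-\|b\|_2^2.\tag{5}$$
In particular $\|C\|_2\le1$. In these variables, DPPA with unit step size repeats
$$b=Ca,\qquad c_i=\operatorname{prox}_{\varphi_i}(2b_i)-b_i,\qquad a\leftarrow c.$$
The first component replaces the formula for $c$, and the second replaces the update of $a$.

We fix a target level $\sigma\in[1/n,1/2]$ and an integer $N\ge1$, and set
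$$\tau=\frac{\sigma N}{40},\qquad\Lambda=4\ln(16n),\qquad w=\frac\tau\Lambda,\qquad\delta=\frac\sigma{100},\qquad B=\Big\lceil\frac nw\Big\rceil.\tag{6}$$

### 4.1 Chord Step

A proximal step returns one point of the graph of $\partial\varphi_i$. Algorithm 1 returns the midpoint of a chord of this graph, chosen so that the rectangle spanned by the chord has area of order $\sigma$. Averages of these rectangles will form the next frame.

> **Algorithm 1: Chord**
>
> **Input:** index $i$, number $b$.
> 1. For $\rho\ge0$ let $z^\pm=\operatorname{prox}_{\varphi_i}(2b\pm\rho)$, and put $\alpha=\frac{z^+-z^-}2$, $\beta=\rho-\alpha$, $c=\frac{z^++z^-}2-b$.
> 2. Bisect on $\rho\in[0,\,5n+b^2+1]$ until $\frac98\sigma\le\alpha\beta\le\frac54\sigma$.
>
> **Output:** $(c,\alpha,\beta)$.

**Lemma 2.** *Algorithm 1 stops after $O(\log(n+|b|))$ operations. Its output satisfies $\alpha,\beta>0$ and*
$$H_i(c+b,\,c-b,\,\alpha,\,\beta)=\alpha\beta+b^2-c^2.$$

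### 4.2 Lazy Exponential Flow

The coordinates are divided into a *heavy* set $S$, for which the columns of $C$ are stored, and the remaining *light* coordinates. The state consists of two vectors $p,q\in\mathbb R^n$, with $q$ supported on $S$.

The Lazy Exponential Flow (LEF, Algorithm 2) makes one relaxed splitting step on the light coordinates. On a heavy coordinate it keeps $a_i\approx\sinh(q_i/w)$, so that $a_i$ can be large while the accumulated discrepancy $q_i$ stays small. A bar denotes the time average over $[0,\ell]$.

> **Algorithm 2: LEF**
>
> **Input:** set $S$, vectors $p,q$.
> 1. Set $a_i=p_i$ for $i\notin S$ and $a_i=\sinh(q_i/w)$ for $i\in S$. Compute $b=Ca$. Set $(c_i,\alpha_i,\beta_i)=\mathrm{Chord}(i,b_i)$ for $i\in S$, and $\tilde q=q$.
> 2. Starting at time $0$, let $\frac{d}{dt}\tilde q_i=c_i-a_i$ for $i\in S$. Whenever some $i\in S$ reaches
> $$\big(\sinh(\tilde q_i/w)-a_i\big)^2=\delta(1+|a_i|),$$
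> *reset* $a_i\leftarrow\sinh(\tilde q_i/w)$. Then, for all $j\in S$, update $b_j=(Ca)_j$ from the stored column and set $(c_j,\alpha_j,\beta_j)=\mathrm{Chord}(j,b_j)$. Ties are processed one at a time.
> 3. Stop at time $1$ or after $B$ resets, whichever comes first. Let $\ell\in(0,1]$ be the stopping time and $\nu\le B$ the number of resets.
> 4. Compute $\bar b=C\bar a$. For $i\notin S$, set $(c_i,\alpha_i,\beta_i)=\mathrm{Chord}(i,\bar b_i)$, regarded as constant on $[0,\ell]$, and $\tilde p_i=p_i+\ell(c_i-p_i)$. For $i\in S$, set $\tilde p_i=p_i$.
>
> **Output:** $\ell$, $\tilde p$, $\tilde q$, $\bar u=\bar a+\bar b$, $\bar\alpha$, $\bar\beta$.

Between resets, $\tilde q$ is affine in time and $a,b,c,\alpha,\beta$ are constant. The next reset time and the running integrals therefore take $O(|S|)$ operations per reset. One call of LEF uses two solves and $O(n+B|S|)$ chord steps, together with $O(n+B|S|)$ further operations.

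To state its guarantee, let $\hat b_i(t)=(Ca(t))_i$ for $i\in S$ and $\hat b_i(t)=\bar b_i$ for $i\notin S$. Define
$$\xi(t)=\big(c+\hat b,\ c-\hat b,\ \alpha,\ \beta\big)(t),\qquad J=\frac1\ell\int_0^\ell H(\xi(t))\,dt+\langle\bar u,M\bar u\rangle.$$
We use the nonnegative convex energy
$$E(p,q)=\|p\|_2^2+2w\sum_{i=1}^n\big(\cosh(q_i/w)-1\big).$$

**Theorem 3.** *Let $\theta=1-\frac32\delta$. Every call of Algorithm 2 satisfies:*

*(a) $\bar\xi=(\bar u+\eta,\ M\bar u+\eta,\ \bar\alpha,\ \bar\beta)$, where $\ell\eta=(\tilde p+\tilde q)-(p+q)$;*

*(b) $J\ge-5n$;*

*(c) $\theta\ell J+E(\tilde p,\tilde q)-E(p,q)+\frac14w\delta\nu\le\frac32\theta\sigma n\ell$.*

## 5 Methodology

We first treat normalized problems, for which the single matrix $I+M$ suffices to produce a $\sigma$-frame. We then show that any frame normalizes the problem, so that the procedure can be repeated. Finally, we construct starting frames and count arithmetic operations.

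### 5.1 Saturated Double Proximal Point Algorithm for Normalized Cases

The Saturated Double Proximal Point Algorithm (SDPPA, Algorithm 3) runs LEF for total time $N$ and averages the results. A step is cut short when a light coordinate reaches $|p_i|=\tau$. That coordinate is then *promoted* to $S$, and its value $p_i$ stays frozen from then on. We call one pass through the loop a *round*.

> **Algorithm 3: SDPPA for normalized cases**
>
> **Input:** normalized problem, parameters $\sigma,N$, initial set $S$ with its columns of $C$.
>
> **Initialize:** $p=q=U=\alpha^\Sigma=\beta^\Sigma=0$ and $T=0$.
>
> **While** $T<N$:
> 1. $(\ell,\tilde p,\tilde q,\bar u,\bar\alpha,\bar\beta)=\mathrm{LEF}(S,p,q)$.
> 2. Take the largest $\gamma\in(0,1]$ with $\|p+\gamma(\tilde p-p)\|_\infty\le\tau$ and $T+\gamma\ell\le N$.
> 3. $(p,q)\leftarrow(1-\gamma)(p,q)+\gamma(\tilde p,\tilde q)$.
> 4. $(T,U,\alpha^\Sigma,\beta^\Sigma)\leftarrow(T,U,\alpha^\Sigma,\beta^\Sigma)+\gamma\ell\,(1,\bar u,\bar\alpha,\bar\beta)$.
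> 5. For each $i\notin S$ with $|p_i|=\tau$, add $i$ to $S$ and compute the $i$-th column of $C$.
>
> **Output:** $(U,\alpha^\Sigma,\beta^\Sigma)/(N+2\tau)$.

The exponent $1/2$ comes from the following balance, stated for constant $\sigma$. The averaged chord midpoints miss the equation $s=Mz$ by a shift of at most $2\tau/N$ in each coordinate. The old frame can absorb this shift when $\tau$ is a small multiple of $N$. The energy stays below $O(nN)$, and each promotion permanently uses $\tau^2$ of it, so there are $O(n/N)$ promotions. The number of solves is therefore $O(N+n/N)$.

**Theorem 4.** *Let the problem be normalized. After every round of Algorithm 3,*
$$\|q\|_\infty\le\tau,\qquad E(p,q)+\tfrac14w\delta\sum\gamma\nu\le2\sigma nN,$$
*where the sum runs over the rounds made so far. When $T=N$, the output is a $\sigma$-frame.*

The energy bound also controls the length of the run.

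**Lemma 5.** *Algorithm 3 makes at most $P=3200\,n/(\sigma N)$ promotions and stops after at most $801N+P+1$ rounds.*

**Theorem 6.** *Let the problem be normalized.*

*(a) With $N=\lceil\sqrt{n/\sigma}\,\rceil$ and $S=\emptyset$, Algorithm 3 returns a $\sigma$-frame using $O(N)$ solves with $I+M$ and $O(N^3\log^2n)$ other operations.*

*(b) If $C$ is given explicitly, then with $\sigma=1/2$, $N=1$ and $S=[n]$ it returns a $\frac12$-frame in $O(n^2\log^2n)$ operations.*

*Proof.* In both cases the output is a $\sigma$-frame by Theorem 4, and $\tau$ and $B$ are at most $n^{O(1)}$. At the start of a round, $|a_i|\le\max\{\tau,e^\Lambda\}$ by Theorem 4. A reset increases $\sqrt{1+|a_i|}$ by at most $1/2$. Since $\|C\|_2\le1$, every argument $b$ of a chord step has $|b|\le n^{O(1)}$. By Lemma 2, each chord step costs $O(\log n)$ operations.

In case (a) we have $n/(\sigma N)\le N$. Thus $|S|=O(N)$, $B=O(N\log n)$, and there are $O(N)$ rounds. Each round uses two solves and $O(n+B|S|)=O(N^2\log n)$ chord steps. Each promotion uses one solve.

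In case (b) we have $\tilde p=p=0$ throughout, and nothing is promoted. The count in the proof of Lemma 5 then gives at most $802$ rounds. Each uses $O(nB)=O(n^2\log n)$ chord steps and two products with $C$. ∎

### 5.2 Rescaled Double Proximal Point Algorithm for General Cases

Let $(z,\alpha,\beta)$ be a $\lambda$-frame. Decreasing $\beta$ does not increase $\mathcal G$, so we may assume $\alpha_i\beta_i=\lambda$ for all $i$. Define
$$\hat\varphi_i(t)=\frac{\varphi_i(z_i+\alpha_it)+(Mz)_i\,\alpha_it}{\lambda},\qquad\hat M=\frac1\lambda\operatorname{diag}(\alpha)\,M\operatorname{diag}(\alpha).\tag{7}$$
The matrix $\hat M$ is monotone, and a proximal call for $\hat\varphi_i$ reduces to one for $\varphi_i$. With $D=\operatorname{diag}(\beta_i/\alpha_i)$,
$$(I+\hat M)^{-1}=\operatorname{diag}(\alpha)^{-1}(M+D)^{-1}\operatorname{diag}(\beta).\tag{8}$$

**Lemma 7.** *The problem $(\hat\varphi,\hat M)$ is normalized. If $(\hat z,\hat\alpha,\hat\beta)$ is a $\sigma$-frame for it, then $(z+\alpha\circ\hat z,\ \alpha\circ\hat\alpha,\ \beta\circ\hat\beta)$ is a $\sigma\lambda$-frame for $(\varphi,M)$.*

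> **Algorithm 4: RDPPA**
>
> **Input:** a $\lambda$-frame $(z,\alpha,\beta)$, factor $\sigma\in[1/n,1/2]$, number of phases $K$.
>
> **For** $k=1,\dots,K$:
> 1. Set $\beta_i\leftarrow\lambda/\alpha_i$ for all $i$, and factorize $M+\operatorname{diag}(\beta_i/\alpha_i)$.
> 2. Run SDPPA on (7) with $N=\lceil\sqrt{n/\sigma}\,\rceil$ and $S=\emptyset$, obtaining $(\hat z,\hat\alpha,\hat\beta)$.
> 3. $(z,\alpha,\beta,\lambda)\leftarrow(z+\alpha\circ\hat z,\ \alpha\circ\hat\alpha,\ \beta\circ\hat\beta,\ \sigma\lambda)$.
>
> **Output:** $z$.

**Theorem 8 (main theorem).** *Let $\varphi$ be separable, proper, closed and convex, and let $M$ be monotone. Suppose a $\lambda$-frame is given. Let $0<\varepsilon<2n\lambda$ and $\sigma\in[1/n,1/2]$, and put*
$$K=\left\lceil\frac{\log(2n\lambda/\varepsilon)}{\log(1/\sigma)}\right\rceil.$$
*Then Algorithm 4 returns $z$ with $\operatorname{Gap}(z)\le\varepsilon$. It uses at most $K$ factorizations, $K$ products with $M$,*
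$$O\big(K\sqrt{n/\sigma}\big)\text{ solves},\qquad\text{and}\qquad O\big(K(n/\sigma)^{3/2}\log^2n\big)\text{ other operations}.$$

*Proof.* By Theorem 6(a) and Lemma 7, phase $k$ ends with a $\sigma^k\lambda$-frame. Hence the output has $\operatorname{Gap}(z)\le2n\sigma^K\lambda\le\varepsilon$. Forming (7) takes one product with $M$. By (8), all solves within a phase use the same matrix. The remaining counts follow from Theorem 6(a). ∎

Taking $\sigma=1/2$ gives the bounds in the introduction. Taking $\sigma=n^{-2\vartheta}$ for a fixed $\vartheta\in(0,1/2]$ and large $n$ shows that a *constant* number of factorizations and $O(n^{1/2+\vartheta})$ solves reduce the gap bound by any fixed power of $n$.

### 5.3 Starting Frames and Arithmetic Cost

We now take $\sigma=1/2$. Each *phase* then consists of one factorization and $O(\sqrt n)$ solves.

**Corollary 9.** *Consider a separable instance of Problem (1).*

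*(a) Suppose $\mathcal X\times\mathcal Y$ is a compact box with nonempty interior, on which $f$ is finite and $\max f-\min f\le\Delta$ for a known $\Delta$. For $0<\varepsilon\le\Delta$, a point with duality gap at most $\varepsilon$ is found in $\lceil\log_2(4\Delta/\varepsilon)\rceil$ phases.*

*(b) Suppose the problem is unconstrained and $g,h$ are $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Take any $z^0$ and put $R_0=\|\nabla\varphi(z^0)+Mz^0\|_2/\mu$. For $0<\varepsilon\le R_0$, a point within distance $\varepsilon$ of the saddle point is found in $O(\log(n\kappa R_0/\varepsilon))$ phases.*

*Proof.* (a) Let $z^0$ be the center of the box and $\alpha$ its vector of half-widths. Put $s=Mz^0$, $\beta_i=\lambda/\alpha_i$ and $\psi(z)=\varphi(z)+\langle s,z\rangle$. The definition of $\chi_i$ gives
$$\chi_i(s_i\pm\beta_i)\le\chi_i(s_i)\mp\beta_iz_i^0+\alpha_i\beta_i,\qquad\chi(s)=-\min\psi.$$
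Therefore, with extrema taken over the box,
$$\mathcal G(z^0,\alpha,\beta)\le\tfrac12\big[\psi(z^0+\alpha)+\psi(z^0-\alpha)\big]-\min\psi+n\lambda\le\max\psi-\min\psi+n\lambda.$$
So $(z^0,\alpha,\beta)$ is a $\lambda$-frame whenever $n\lambda\ge\max\psi-\min\psi$. Up to a constant, $\psi(x,y)=f(x,y^0)-f(x^0,y)$. We may thus take $\lambda=2\Delta/n$ in Theorem 8.

(b) The operator $\nabla\varphi+M$ is $\mu$-strongly monotone, so the saddle point $z^*$ satisfies $\|z^*-z^0\|_2\le R_0$. Restrict $\varphi$ to the cube with center $z^0$ and half-width $R_0$. On this cube,
$$\max\psi-\min\psi\le2\sqrt n\,\mu R_0^2+\tfrac12nLR_0^2\le3nLR_0^2.$$
The construction in (a) therefore gives a frame with $\lambda=3LR_0^2$. For the restricted problem,
$$\operatorname{Gap}(z)\ge\varphi(z)-\varphi(z^*)+\langle Mz,z-z^*\rangle\ge\tfrac\mu2\|z-z^*\|_2^2.$$
Apply Theorem 8 with accuracy $\mu\varepsilon^2/2$. ∎

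**Corollary 10.** *Let $M$ be monotone and $d\in\mathbb R^n$. Suppose $z^0>0$ and $v^0=Mz^0+d>0$ satisfy $\min_iz_i^0v_i^0\ge\langle z^0,v^0\rangle/(2n)$. For $0<\varepsilon<1$, after $\lceil\log_2(1/\varepsilon)\rceil$ phases Algorithm 4 returns $z>0$ such that $v=Mz+d>0$ and*
$$\langle z,v\rangle\le\varepsilon\langle z^0,v^0\rangle,\qquad\min_iz_iv_i\ge\frac{\langle z,v\rangle}{2n}.$$

*Proof.* Let $\varphi(z)=\langle d,z\rangle$ for $z\ge0$, and $+\infty$ otherwise. Then $\chi$ is the indicator function of $\{s:s+d\ge0\}$. Thus $\mathcal G(z,\alpha,\beta)=\langle z,v\rangle$ if $\alpha\le z$ and $\beta\le v$, and it is $+\infty$ otherwise.

It follows that $(z^0,z^0,v^0)$ is a frame of level $\langle z^0,v^0\rangle/(2n)$. It also follows that every $\lambda$-frame has $z,v>0$ and $z_iv_i\ge\lambda\ge\langle z,v\rangle/(2n)$. Each phase halves $\lambda$. ∎

The self-dual embedding [31], in the form of [32, Part I], turns any linear program into such an instance with $M$ skew-symmetric and $z^0=v^0=\mathbf 1$. Here $n$ is the number of inequalities plus the number of nonnegative variables plus two. The matrix is that of (2), bordered by two rows and columns. Corollary 10 therefore applies to general linear programs without a feasible starting point.

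For the arithmetic cost, fix an elimination order. Let $n_j$ be the number of nonzeros in column $j$ of the symbolic Cholesky factor for the pattern of $I+|M|+|M|^\top$. Put $\mathcal F=\sum_jn_j^2$, the usual operation count for one sparse elimination.

**Corollary 11.** *A phase can be carried out deterministically*

*(a) in $O(\mathcal F+n\sqrt{\mathcal F}+n^{3/2}\log^2n)=O(\mathcal F+n^2)$ operations; or*

*(b) with one explicit inversion of $M+D$ and $O(n^2\log^2n)$ further operations.*

*Proof.* The symmetric part of $M+D$ is positive definite. Hence an LU factorization without pivoting exists in every symmetric ordering, and it costs $O(\mathcal F)$. A solve, or a product with $M$, costs $O(\sum_jn_j)$, and $\sum_jn_j\le\sqrt{n\mathcal F}$. This gives (a). Part (b) follows from Theorem 6(b), Lemma 7 and (8). ∎

For dense linear programs we claim no priority for (b), in view of [17]. We include it because the same proof gives it for every separable $\varphi$ and every monotone $M$.

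## 6 Conclusion

A rescaled Peaceman–Rachford iteration attains the $O(\sqrt n\log(1/\varepsilon))$ rate of interior point methods while changing its matrix only once per halving of the gap. It applies to separable bilinear saddle point problems and uses proximal operators in place of barriers.

We have not reduced the number of solves below $\sqrt n$, and we prove no lower bound. The analysis assumes exact real arithmetic and makes no claim about bit complexity. The constants are not optimized. It remains open whether $n$ can be replaced by the rank of $A$ with equally few factorizations, and whether a similar theorem holds for semidefinite programs.

## References

[1] G. Xie, Y. Han, Z. Zhang. DIPPA: An improved method for bilinear saddle point problems. arXiv:2103.08270, 2021.

[2] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.

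[3] Z.-Z. Bai, G. H. Golub, M. K. Ng. Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *SIAM J. Matrix Anal. Appl.*, 2003.

[4] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Program.*, 1988.

[5] M. Kojima, S. Mizuno, A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Program.*, 1989.

[6] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[7] D. Kovalev, A. Gasnikov, P. Richtárik. Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. *NeurIPS*, 2022.

[8] K. K. Thekumparampil, N. He, S. Oh. Lifted primal-dual method for bilinearly coupled smooth minimax optimization. *AISTATS*, 2022.

[9] Y. Jin, A. Sidford, K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. *COLT*, 2022.

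[10] I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

[11] Y. T. Lee, A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[12] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 1984.

[13] P. M. Vaidya. An algorithm for linear programming which requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations. *Math. Program.*, 1990.

[14] M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019.

[15] Y. T. Lee, Z. Song, Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *COLT*, 2019.

[16] J. van den Brand. A deterministic linear program solver in current matrix multiplication time. *SODA*, 2020.

[17] Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

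[18] S. Dong, Y. T. Lee, G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. *STOC*, 2021.

[19] Y. Gu, Z. Song. A faster small treewidth SDP solver. arXiv:2211.06033, 2022.

[20] S. Dong, G. Goranci, L. Li, S. Sachdeva, G. Ye. Fast algorithms for separable linear programs. *SODA*, 2024.

[21] J. Gondzio. Multiple centrality corrections in a primal-dual method for linear programming. *Comput. Optim. Appl.*, 1996.

[22] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

[23] T. Lin, S. Ma, Y. Ye, S. Zhang. An ADMM-based interior-point method for large-scale linear programming. *Optim. Methods Softw.*, 2021.

[24] G. B. Pereira, P. J. Goulart. A unified view of operator splitting and interior-point methods. arXiv:2611.31084, 2026.

[25] J. Peña, N. Soheili. Solving conic systems via projection and rescaling. *Math. Program.*, 2017.

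[26] B. He, X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.*, 2012.

[27] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

[28] I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.

[29] U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

[30] B. Chen, P. T. Harker. A non-interior-point continuation method for linear complementarity problems. *SIAM J. Matrix Anal. Appl.*, 1993.

[31] Y. Ye, M. J. Todd, S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Math. Oper. Res.*, 1994.

[32] C. Roos, T. Terlaky, J.-Ph. Vial. *Interior Point Methods for Linear Optimization*, 2nd ed. Springer, 2006.

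## Appendix A. Technique Lemmas

*Proof of Lemma 1.* (i) By separability and the monotonicity of $H$,
$$\varphi(e)+\varphi(-e)+\chi(e')+\chi(-e')=2H(0,0,|e|,|e'|)\le2H(0,0,\mathbf 1,\mathbf 1)\le4n.$$
By (3), $\varphi(-e)+\chi(-e')\ge-\langle e,e'\rangle\ge-n$. Subtracting gives (i).

(ii) Put $e_i=-\operatorname{sign}(s_i)$ and $e_i'=-\operatorname{sign}(z_i)$ for $i\in I$, and $e_i=e_i'=0$ otherwise. For $i\in I$, inequality (3) gives
$$\varphi_i(z_i)+\chi_i(e_i')\ge|z_i|,\qquad\varphi_i(e_i)+\chi_i(s_i)\ge|s_i|.$$
For $i\notin I$ it gives $\varphi_i(e_i)+\chi_i(e_i')\ge0$. Add all these inequalities and apply (i). ∎

*Proof of Lemma 2.* A univariate proximal map is nondecreasing and $1$-Lipschitz. Hence $\alpha$ and $\beta$ are nondecreasing $1$-Lipschitz functions of $\rho$, with values in $[0,\rho]$.

Let $s^\pm=z^\pm-(2b\pm\rho)$. Then $-s^\pm\in\partial\varphi_i(z^\pm)$, and
$$z^\pm=(c+b)\pm\alpha,\qquad s^\pm=(c-b)\mp\beta.$$
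Equality holds in (3) at both pairs $(z^\pm,s^\pm)$. For every $\rho\ge0$ we thus have
$$H_i(c+b,c-b,\alpha,\beta)=-\tfrac12(z^+s^++z^-s^-)=\alpha\beta+b^2-c^2.$$
By Lemma 1(ii) with $I=\{i\}$, the left side is at least
$$\tfrac12\big(|z^+|+|z^-|+|s^+|+|s^-|\big)-5n\ge\alpha+\beta-5n=\rho-5n.$$
So $\alpha\beta\ge1>\frac54\sigma$ at $\rho_0=5n+b^2+1$, while $\alpha\beta=0$ at $\rho=0$.

The product $\alpha\beta$ is nondecreasing and $2\rho_0$-Lipschitz on $[0,\rho_0]$. The acceptable values of $\rho$ therefore form an interval of length at least $\sigma/(16\rho_0)$. Bisection reaches it in $O(\log(\rho_0/\sigma))$ steps, and $\sigma\ge1/n$. ∎

*Proof of Lemma 7.* Put $s=Mz$. For arbitrary $\hat z,\hat s$, let $z'=z+\alpha\circ\hat z$ and $s'=s+\beta\circ\hat s$. Since $\alpha_i\beta_i=\lambda$,
$$\hat\chi_i(\hat s_i)=\frac1\lambda\sup_t\big[-s_i'\alpha_it-\varphi_i(z_i+\alpha_it)\big]=\frac{\chi_i(s_i')+s_i'z_i}\lambda.$$
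The affine terms in $\hat\varphi_i$ and $\hat\chi_i$ are unchanged by the symmetric averaging in the definition of $H$. Moreover,
$$s_i(z_i'-z_i)+s_i'z_i+(z_i'-z_i)(s_i'-s_i)=z_i's_i'.$$
Consequently,
$$\hat H(\hat z,\hat s,\hat\alpha,\hat\beta)+\langle\hat z,\hat s\rangle=\frac1\lambda\Big[H(z',s',\alpha\circ\hat\alpha,\beta\circ\hat\beta)+\langle z',s'\rangle\Big].$$
If $\hat s=\hat M\hat z$, then $s'=Mz'$. Hence
$$\hat{\mathcal G}(\hat z,\hat\alpha,\hat\beta)=\lambda^{-1}\mathcal G(z',\alpha\circ\hat\alpha,\beta\circ\hat\beta),\qquad(\alpha_i\hat\alpha_i)(\beta_i\hat\beta_i)=\lambda\hat\alpha_i\hat\beta_i.$$
Both claims follow. ∎

## Appendix B. Proof of Theorem 3

All integrals are over $[0,\ell]$. Write $H(t)=H(\xi(t))$ and $r=c-a$, and put
$$R(t)=\sum_{i\in S}r_i^2,\qquad m(t)=\sum_{i\in S}(1+|a_i|).$$

**Part (a).** The average of $\hat b$ is $\bar b=C\bar a$. By (5), the first two components of $\bar\xi$ are
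$$\bar c+\bar b=\bar u+\bar r,\qquad\bar c-\bar b=M\bar u+\bar r.$$
For $i\in S$ we have $\ell\bar r_i=\tilde q_i-q_i$ and $\tilde p_i=p_i$. For $i\notin S$ we have $\ell\bar r_i=\tilde p_i-p_i$ and $\tilde q_i=q_i$. So $\eta=\bar r$.

**Part (b).** By the monotonicity of $H$ and Lemma 1(ii),
$$H(t)\ge\|c+\hat b\|_1+\|c-\hat b\|_1-5n\ge2\|c\|_1-5n.\tag{9}$$
Since $\langle\bar u,M\bar u\rangle\ge0$, we get $J\ge-5n$.

**Part (c).** We combine four estimates.

*The cost $J$.* Jensen's inequality on the light coordinates gives $\int\|\hat b\|_2^2\le\int\|Ca\|_2^2$. Lemma 2 then yields
$$\int H\le\int\Big(\tfrac54\sigma n+\|Ca\|_2^2-\|c\|_2^2\Big).$$
Convexity of $u\mapsto\langle u,Mu\rangle$ and (5) give $\ell\langle\bar u,M\bar u\rangle\le\int(\|a\|_2^2-\|Ca\|_2^2)$. Adding the two bounds,
$$\ell J\le\int\Big(\tfrac54\sigma n+\|a\|_2^2-\|c\|_2^2\Big).\tag{10}$$

*The energy.* For $i\notin S$ we have $\tilde p_i=(1-\ell)p_i+\ell c_i$ and $a_i=p_i$. Since $\ell\le1$,
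$$\tilde p_i^2-p_i^2\le\ell(c_i^2-a_i^2).$$
For $i\in S$ put $\zeta_i=\sinh(\tilde q_i/w)-a_i$. The reset rule keeps $\zeta_i^2\le\delta(1+|a_i|)$. The path $\tilde q$ is continuous, and between resets
$$\begin{aligned}\frac d{dt}\,2w\cosh(\tilde q_i/w)&=2(a_i+\zeta_i)r_i=c_i^2-a_i^2-r_i^2+2\zeta_ir_i\\&\le c_i^2-a_i^2-\tfrac12r_i^2+2\delta(1+|a_i|).\end{aligned}$$
Integrate, sum over all coordinates, and add (10). With $\Delta E=E(\tilde p,\tilde q)-E(p,q)$, this gives
$$\ell J+\Delta E\le\int\Big(\tfrac54\sigma n-\tfrac12R+2\delta m\Big).\tag{11}$$

*The resets.* Consider a reset of coordinate $i$, and the time interval $\mathcal I$ since its previous reset, or since time $0$ if there was none. On $\mathcal I$ the value $a_i$ is constant, and $|\zeta_i|$ goes from $0$ to $\sqrt{\delta(1+|a_i|)}$. Also,
$$\cosh(\tilde q_i/w)\le1+|a_i|+|\zeta_i|\le2(1+|a_i|).$$
Since $\dot\zeta_i=\cosh(\tilde q_i/w)\,r_i/w$, we obtain
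$$\sqrt{\delta(1+|a_i|)}\le\frac2w(1+|a_i|)\int_{\mathcal I}|r_i|.$$
Rearranging,
$$w\delta\le\int_{\mathcal I}2\sqrt{\delta(1+|a_i|)}\,|r_i|\le\int_{\mathcal I}\big(\delta(1+|a_i|)+r_i^2\big).$$
The intervals belonging to one coordinate do not overlap. Summing over all resets,
$$w\delta\nu\le\int(\delta m+R).\tag{12}$$

*The size of $a$.* We have $1+|a_i|\le1+|c_i|+|r_i|\le\frac32+|c_i|+\frac12r_i^2$. By (9), it follows that $m\le4n+\frac12H+\frac12R$. Since $\int H\le\ell J$,
$$\int m\le4n\ell+\tfrac12\ell J+\tfrac12\int R.\tag{13}$$

Now add one quarter of (12) to (11), and then apply (13):
$$\begin{aligned}\ell J+\Delta E+\tfrac14w\delta\nu&\le\int\Big(\tfrac54\sigma n-\tfrac14R+3\delta m\Big)\\&\le\Big(\tfrac54\sigma+12\delta\Big)n\ell+\tfrac32\delta\,\ell J+\Big(\tfrac32\delta-\tfrac14\Big)\int R.\end{aligned}$$
The last term is nonpositive. Moreover $\frac54\sigma+12\delta=1.37\sigma\le\frac32\theta\sigma$, because $\theta\ge0.99$. Moving $\frac32\delta\ell J$ to the left proves (c). ∎

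## Appendix C. Proof of Theorem 4

At the start of each round, every light coordinate has $|p_i|<\tau$ and every heavy coordinate has $\tilde p_i=p_i$. So $\gamma>0$ is well defined, and $\|p\|_\infty\le\tau$ throughout.

Fix the end of a round. All sums run over the rounds made so far, and we put $\mathcal J=\sum\gamma\ell J$. Recall that $T=\sum\gamma\ell\le N$.

**Step 1: telescoping.** By convexity, a round increases $E$ by at most $\gamma\big(E(\tilde p,\tilde q)-E(p,q)\big)$. A promotion changes neither $p$ nor $q$. Multiply Theorem 3(c) by $\gamma$, sum over the rounds, and divide by $\theta$. Since $E(0,0)=0$, $E\ge0$ and $\theta\le1$,
$$\mathcal J+E(p,q)+\tfrac14w\delta\sum\gamma\nu\le\tfrac32\sigma nN.\tag{14}$$

**Step 2: the bound on $q$.** Theorem 3(b) gives $\mathcal J\ge-5nN$, so (14) implies $E(p,q)\le6nN$. By (6) and $\sigma\ge1/n$,
$$e^{|q_i|/w}\le2\cosh(q_i/w)\le2+\frac{6nN}w=2+\frac{240\,n\Lambda}\sigma\le256\,n^2\Lambda.$$
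Now $256n^2=e^{\Lambda/2}$ and $\Lambda\le e^{\Lambda/2}$. Hence $|q_i|\le w\Lambda=\tau$.

**Step 3: restoring the linear equation.** By Step 2, the vector
$$e=-\frac{p+q}{2\tau}$$
lies in $[-1,1]^n$. Each round changes $p+q$ by $\gamma\ell\eta$, so $\sum\gamma\ell\eta=p+q$. Theorem 3(a) therefore gives
$$\sum\gamma\ell\,\bar\xi+2\tau\,(e,e,0,0)=(U,\ MU,\ \alpha^\Sigma,\ \beta^\Sigma).$$
The weights on the left add up to $W=T+2\tau$. By the convexity of $H$ and Lemma 1(i),
$$W\,H\Big(\frac{(U,MU,\alpha^\Sigma,\beta^\Sigma)}W\Big)\le\sum\gamma\int_0^\ell H(\xi(t))\,dt+10\tau n.$$
With the same weights, $U/W$ is a convex combination of the vectors $\bar u$ and of $0$. Thus
$$W\Big\langle\frac UW,\,M\frac UW\Big\rangle\le\sum\gamma\ell\,\langle\bar u,M\bar u\rangle.$$
Add the last two inequalities. Using (4) and $10\tau=\sigma N/4$, we obtain
$$0\le W\,\mathcal G\Big(\frac UW,\frac{\alpha^\Sigma}W,\frac{\beta^\Sigma}W\Big)\le\mathcal J+\tfrac14\sigma nN.\tag{15}$$
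In particular $\mathcal J\ge-\frac14\sigma nN$. Substituting this in (14) gives
$$E(p,q)+\tfrac14w\delta\sum\gamma\nu\le\tfrac74\sigma nN\le2\sigma nN.$$

**Step 4: the output.** Suppose $T=N$. Then $N\le W=N(1+\sigma/20)\le\frac{41}{40}N$. By (14) and (15), the output has
$$\mathcal G\le\frac{7\sigma nN}{4W}\le2n\sigma.$$
Every chord has $\alpha_i\beta_i\ge\frac98\sigma$. By the Cauchy–Schwarz inequality,
$$\frac{\alpha_i^\Sigma\beta_i^\Sigma}{W^2}\ge\frac1{W^2}\Big(\sum\gamma\int_0^\ell\sqrt{\alpha_i\beta_i}\,dt\Big)^2\ge\frac98\Big(\frac{40}{41}\Big)^2\sigma\ge\sigma.$$
So the output is a $\sigma$-frame. ∎

## Appendix D. Proof of Lemma 5

Consider any finite initial sequence of rounds. A promoted coordinate keeps $|p_i|=\tau$ from then on, and so contributes $\tau^2$ to $E$. By Theorem 4, the number of promotions is at most
$$\frac{2\sigma nN}{\tau^2}=\frac{3200\,n}{\sigma N}=P.$$
The same theorem gives
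$$\sum\gamma\nu\le\frac{8\sigma nN}{w\delta}=\frac{800\,nN}w\le800\,NB.$$

Every round is of at least one of three kinds.

1. $\gamma<1$. Such a round either promotes a coordinate or ends with $T=N$. Their number is at most the number of promotions plus one.
2. $\gamma=1$ and $\ell=1$. Each such round adds $1$ to $T$, so there are at most $N$ of them.
3. $\gamma=1$ and $\nu=B$. By the last display, there are at most $800N$ of them.

Thus no initial sequence has more than $801N+P+1$ rounds, and the algorithm stops. ∎
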